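# Global minimization for first order Goursat control systems by sampling characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control of the system $x_s=f$, $y_t=g$ on a square, without state constraints. The right-hand sides and boundary values are bounded. All data are Lipschitz in the state and control but only measurable in $(s,t)$, and no convexity is assumed. We give a finite randomized algorithm, consisting of dynamic programming on a random $n\times n$ grid and three runs of a conditional gradient iteration. It produces a control whose expected cost exceeds the global infimum by $O(n^{-1/2}\log^{5/2}n)$.

In fixed dimensions, accuracy $\varepsilon$ takes the data at $\varepsilon^{-4+o(1)}$ points and $\exp(\varepsilon^{-2+o(1)})$ operations. Each value of the control is then found in time polynomial in $1/\varepsilon$, from $\varepsilon^{-2+o(1)}$ further points. For estimating the infimum over this class, the exponent $4$ is optimal among all adaptive randomized algorithms. The exponent $2$ is optimal for Turing machines under the randomized exponential time hypothesis.

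## 1. Introduction

This paper gives a method for finding globally near-optimal controls of the system

$$x_s=f(s,t,x,y,u),\qquad y_t=g(s,t,x,y,u),$$

and determines how much information about $f$ and $g$ is needed to estimate the optimal cost. Systems of this form describe tubular reactors with a decaying catalyst [13].

Kazemi [11] applied the conditional gradient method to this problem, with data that are merely measurable in $(s,t)$. He proved that $L_\infty$ accumulation points of the iterates are stationary, and noted that their existence is not assured. Even when one exists it may be far from optimal, as an example in Section 7 shows. In the absence of convexity, the related methods of [10], [19] and [21] also aim at necessary conditions. We know of no earlier error bound for the global infimum with measurable data.

We keep the measurable dependence on $(s,t)$, assume the boundedness and Lipschitz conditions of Section 2, and prove the following.

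1. Euler's scheme on $n$ random characteristics of each family approximates the global infimum with mean error $O(d\,n^{-1/2}\log^{5/2}n)$, where $x,y\in\mathbb R^d$. The constant does not depend on the dimension of the control.
2. A finite procedure converts the discrete solution into an ordinary control on the whole square, with the same bound on its expected excess cost.
3. No randomized algorithm estimates the infimum over this class with an essentially smaller number of sample points. Under the randomized exponential time hypothesis, the exponent in our running time cannot be lowered either.

The main difficulty is that $x$ has no regularity in $t$, and $y$ has none in $s$. The discrete problem chooses $n^2$ control values after seeing the data at $n^2$ points. It might therefore reach a low cost by exploiting accidents of the sample, and its solution cannot be extended by interpolation.

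Random grids are familiar for uncontrolled ordinary differential equations with measurable coefficients [9]. The closest work, however, concerns dense combinatorial optimization. Alon, Fernandez de la Vega, Kannan and Karpinski [1] and Rudelson and Vershynin [16] estimate the value of a dense constraint satisfaction problem from a sample, and Shapira and Stagni [17] treat partition properties. For the maximum cut, Bender and Krauthgamer [3] obtain the optimal sample size. He [7] shows that order $\varepsilon^{-4}$ matrix entries are necessary and sufficient for nonadaptive algorithms, and that adaptive ones need order $\varepsilon^{-3}$.

In those problems each vertex receives one of a fixed finite number of labels. Here the label of a characteristic is a path, which has $\exp(c/\varepsilon)$ possible values at accuracy $\varepsilon$. Moreover, each path is constrained by a differential equation, and the control at a crossing is shared by two such equations. We handle the constraints by adjoint variables, and the size of the label set by sampling each scale of the paths at its own rate.

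Several ideas are borrowed. Control problems along single characteristics occur in Srochko's variational maximum principle [18]. Our covering argument is a multiscale form of Maurey's empirical method [15]. Extension of a sampled solution by successive best responses is in the spirit of Mathieu and Schudy [12]. Random selection among conditional gradient directions is used for aggregative problems in [5].

Section 2 states the problem. Section 3 introduces a penalized cost and its adjoint variables, and Section 4 proves a uniform law of large numbers. Section 5 treats the conditional gradient iterations. The algorithm and the main theorem are in Section 6, and the lower bounds in Section 7.

## 2. Problem statement

On $G:=[0,1]^2$ consider

$$x_s=f(s,t,x,y,u),\quad y_t=g(s,t,x,y,u),\qquad x(0,t)=\varphi(t),\quad y(s,0)=\psi(s), \tag{2.1}$$

with $x,y\in\mathbb R^d$. A *control* is a Borel map $u:G\to U$. Its cost, and the infimum that we seek, are

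$$J(u):=\int_0^1P(s,y(s,1))\,ds+\int_0^1R(t,x(1,t))\,dt,\qquad V:=\inf_uJ(u). \tag{2.2}$$

Norms of vectors are Euclidean. We assume the following for some $K\ge1$.

- **A₁.** $U\subset[-K,K]^m$ is nonempty and compact. The functions $f,g$ are Borel, bounded by $K$, and $K$-Lipschitz in each of $x,y,u$.
- **A₂.** The functions $\varphi,\psi,P,R$ are Borel. Each of $\varphi,\psi,P(\cdot,0),R(\cdot,0)$ is bounded by $K$, and $P,R$ are $K$-Lipschitz in the state.

We interpret (2.1) in integral form at every point. It has a unique bounded Borel solution, by contraction in the norm $\sup e^{-4K(s+t)}(|x|+|y|)$.

These assumptions cover the case $p=\infty$ of [11], provided that $P,R$ and their gradients are uniformly bounded on bounded sets of states. The states are then bounded, so the data may be truncated. Other rectangles reduce to $G$ by scaling, and unequal state dimensions are handled by adding zero components.

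To *inspect* a point $(s,t)$ means to obtain access to $f(s,t,\cdot)$, $g(s,t,\cdot)$, $\varphi(t)$, $\psi(s)$, $P(s,\cdot)$ and $R(t,\cdot)$. An *operation* is an evaluation of one of these, an arithmetic operation, a comparison, a rounding, or the drawing of a uniform random number. We suppose that a $1/n$-net of $U$, of size polynomial in $n$, is available. All statements about operation counts are for fixed $K,d,m$.

NOTATION. In Sections 2–6, $C$ and the constants in $O(\cdot)$ error terms depend only on $K$. For $n\ge2$ put

$$\varepsilon_n:=d\,n^{-1/2}(\log n)^{5/2},\qquad \Lambda:=K+4K^2e^{8K}.$$

Lebesgue measure on $[0,1]$ is $\ell$, and $\nu:=\ell+\delta_1$. A *row* is a line $t=\text{const}$, and a *column* is a line $s=\text{const}$. Every statement about rows has a transposed version for columns.

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. A *sample* consists of independent uniform points $s_i\in I_i$, and is identified with the measure $n^{-1}\sum_i\delta_{s_i}$. If $\zeta_1,\dots,\zeta_n$ are independent random vectors with $|\zeta_i|\le c/n$, then

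$$\mathbb E\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le cn^{-1/2}. \tag{2.3}$$

Given independent samples $(s_i)$ and $(t_j)$, the *grid problem* has controls $u_{ij}\in U$, initial values $x_{0j}=\varphi(t_j)$, $y_{i0}=\psi(s_i)$, and equations

$$\begin{aligned}
x_{ij}&=x_{i-1,j}+n^{-1}f(s_i,t_j,x_{i-1,j},y_{i,j-1},u_{ij}),\\
y_{ij}&=y_{i,j-1}+n^{-1}g(s_i,t_j,x_{i-1,j},y_{i,j-1},u_{ij}).
\end{aligned} \tag{2.4}$$

Its cost and value are

$$J_n(u):=\frac1n\sum_iP(s_i,y_{in})+\frac1n\sum_jR(t_j,x_{nj}),\qquad V_n:=\min_uJ_n(u).$$

## 3. The penalized cost and the adjoint variables

Let $\mathcal X$ be the set of $K$-Lipschitz paths $\xi:[0,1]\to\mathbb R^d$ with $|\xi(0)|\le K$. A *row profile* is a Borel function $X$ on $G$ with $X(\cdot,t)\in\mathcal X$ for every $t$. A *column profile* is a Borel function $Y$ with $Y(s,\cdot)\in\mathcal X$ for every $s$.

For probability measures $\alpha,\beta$ on $[0,1]$, the *defects* of $(X,Y,u)$ are

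$$\begin{aligned}
A(s,t)&:=\varphi(t)-X(s,t)+\int_{[0,s]}f(\sigma,t,X,Y,u)\,\alpha(d\sigma),\\
B(s,t)&:=\psi(s)-Y(s,t)+\int_{[0,t]}g(s,\tau,X,Y,u)\,\beta(d\tau).
\end{aligned}$$

Here and below, functions inside $f$ and $g$ are evaluated at the point given by the first two arguments. The penalized cost is

$$\begin{aligned}
F_{\alpha\beta}(X,Y,u):={}&\int\Big[R(t,X(1,t))+\Lambda\int|A|\,\nu(ds)\Big]\beta(dt)\\
&+\int\Big[P(s,Y(s,1))+\Lambda\int|B|\,\nu(dt)\Big]\alpha(ds).
\end{aligned}$$

For arrays $X_{ij},Y_{ij}$ indexed as in (2.4), the defects are

$$A_{ij}:=\varphi(t_j)-X_{ij}+\frac1n\sum_{l\le i}f(s_l,t_j,X_{l-1,j},Y_{l,j-1},u_{lj})$$

and the transposed expression $B_{ij}$.

**LEMMA 3.1.** *(a) For all profiles and controls, $J(u)\le F_{\ell\ell}(X,Y,u)$.*

*(b) For all arrays and grid controls, $J_n(u)$ differs from $\frac1n\sum_iP(s_i,Y_{in})+\frac1n\sum_jR(t_j,X_{nj})$ by at most*

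$$\Lambda\Big[\frac1{n^2}\sum_{i,j=1}^n(|A_{i-1,j}|+|B_{i,j-1}|)+\frac1n\sum_j|A_{nj}|+\frac1n\sum_i|B_{in}|\Big].$$

PROOF. Let $(x,y)$ be the state of $u$, and put $z=|x-X|+|y-Y|$. Then

$$|x-X|\le|A|+K\int_0^sz(\sigma,t)\,d\sigma,\qquad |y-Y|\le|B|+K\int_0^tz(s,\tau)\,d\tau. \tag{3.1}$$

Add these inequalities, multiply by $w=e^{-4K(s+t)}$ and integrate. This gives

$$\iint wz\le\iint(|A|+|B|)+\tfrac12\iint wz.$$

Hence $\iint z\le2e^{8K}\iint(|A|+|B|)$. Now use the first inequality of (3.1) at $s=1$, the second at $t=1$, and A₂. This proves (a).

For (b), repeat the computation with

$$z_{ij}=|x_{i-1,j}-X_{i-1,j}|+|y_{i,j-1}-Y_{i,j-1}|$$

and weights $e^{-4K(i+j)/n}$, using $n^{-1}\sum_{i>l}e^{-4Ki/n}\le e^{-4Kl/n}/(4K)$. ∎

**LEMMA 3.2.** *We have $\mathbb E(V_n-V)_+\le Cn^{-1/2}$. Moreover, a grid control $u^0$ with $J_n(u^0)\le V_n+C/n$ can be found in $\exp(C'n\log n)$ operations, where $C'=C'(K,d,m)$.*

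PROOF. Fix a control $u$ with state $(x,y)$. Take $u_{ij}=u(s_i,t_j)$, $X_{ij}=x(i/n,t_j)$ and $Y_{ij}=y(s_i,j/n)$. With $\tilde f(s,t)=f(s,t,x,y,u)$, we have

$$A_{ij}=\frac1n\sum_{l\le i}\tilde f(s_l,t_j)-\int_0^{i/n}\tilde f(s,t_j)\,ds+O(1/n).$$

Conditioning on $t_j$ and using (2.3) gives $\mathbb E|A_{ij}|\le Cn^{-1/2}$, and likewise for $B_{ij}$. The terminal sums in Lemma 3.1(b) also approximate $J(u)$ with mean error $Cn^{-1/2}$. Thus $\mathbb E(V_n-J(u))_+\le Cn^{-1/2}$. Let $J(u)$ tend to $V$.

For the second assertion, replace control values by nearest points of the $1/n$-net. Round the initial values and each increment in (2.4) to the lattice $(dn^2)^{-1}\mathbb Z^d$. The resulting arrays have defects $O(1/n)$ for both the old and the new control. By Lemma 3.1(b), it suffices to minimize the rounded cost.

Process the cells row by row. The remaining cost depends only on the $n$ current values of $y$ and one current value of $x$. These have at most $(Cdn^2)^{d(n+1)}$ joint values, so dynamic programming gives the stated bound. ∎

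A *multiplier* is a Borel $\mathbb R^d$-valued function bounded by $\Lambda$. To multipliers $a,b$ on $G$ we associate the adjoint variables

$$\lambda(s,t):=\int_{[s,1]}a(\sigma,t)\,\nu(d\sigma),\qquad \mu(s,t):=\int_{[t,1]}b(s,\tau)\,\nu(d\tau).$$

Put

$$\begin{aligned}
\tilde R_a(t)&:=R(t,X(1,t))+\int a\cdot(\varphi(t)-X)\,\nu(ds),\\
\tilde P_b(s)&:=P(s,Y(s,1))+\int b\cdot(\psi(s)-Y)\,\nu(dt),\\
H(s,t,x,\lambda,y,\mu)&:=\min_{v\in U}\{\lambda\cdot f(s,t,x,y,v)+\mu\cdot g(s,t,x,y,v)\}.
\end{aligned}$$

If $\Lambda|A|$ and $\Lambda|B|$ in $F_{\alpha\beta}$ are replaced by $a\cdot A$ and $b\cdot B$, Fubini's theorem turns the result into

$$\int\tilde R_a\,d\beta+\int\tilde P_b\,d\alpha+\iint(\lambda\cdot f+\mu\cdot g)\,d\alpha\,d\beta. \tag{3.2}$$

Consequently the quantity

$$Q_{\alpha\beta}(X,Y):=\sup_{a,b}\Big\{\int\tilde R_a\,d\beta+\int\tilde P_b\,d\alpha+\iint H(s,t,X,\lambda,Y,\mu)\,d\alpha\,d\beta\Big\}$$

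satisfies

$$Q_{\alpha\beta}(X,Y)\le F_{\alpha\beta}(X,Y,u)\quad\text{for every }u. \tag{3.3}$$

We next separate the rows. Let $\mathcal Z$ be the set of paths $[0,1]\to\mathbb R^{2d}$ whose supremum norm and Lipschitz constant are at most $2K+2\Lambda$. Let $\mathcal W$ be the set of Borel functions $W$ on $G$ with $W(s,\cdot)\in\mathcal Z$ for every $s$. Each pair $(Y,\mu)$ above belongs to $\mathcal W$.

For $\xi\in\mathcal X$ and $W\in\mathcal W$, define

$$q_\alpha(t,\xi,W):=R(t,\xi(1))+\sup_a\Big\{\int a\cdot(\varphi(t)-\xi)\,d\nu+\int H(s,t,\xi(s),\lambda(s),W(s,t))\,\alpha(ds)\Big\},$$

$$h_\alpha(t,W):=\inf_{\xi\in\mathcal X}q_\alpha(t,\xi,W).$$

Here $a$ ranges over multipliers on $[0,1]$ and $\lambda(s)=\int_{[s,1]}a\,d\nu$, so that $(\xi,\lambda)\in\mathcal Z$.

The supremum may be restricted to a countable set dense in $L_1(\nu)$, and the infimum to a countable uniformly dense set. Thus $q_\alpha$ and $h_\alpha$ are Borel in $t$, and nearly maximizing multipliers can be selected measurably. It follows that

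$$Q_{\alpha\beta}(X,Y)=\sup_b\Big\{\int\tilde P_b\,d\alpha+\int q_\alpha\big(t,X(\cdot,t),(Y,\mu)\big)\,\beta(dt)\Big\}. \tag{3.4}$$

Given $t$ and $W=(Y,\mu)$, the *row problem* is to minimize

$$R(t,\xi(1))+\Lambda\int|A|\,d\nu+\int\mu(s,t)\cdot g(s,t,\xi(s),Y(s,t),v(s))\,\alpha(ds) \tag{3.5}$$

over $\xi\in\mathcal X$ and $U$-valued $v$. Here $A$ is the defect on row $t$ of $(\xi,Y,v)$.

**LEMMA 3.3.** *Let $\alpha=n^{-1}\sum_i\delta_{s_i}$ with $s_i\in I_i$. In polynomially many operations, inspecting only the points $(s_i,t)$, one can find $(\xi,v)$ for which (3.5) is at most $h_\alpha(t,W)+Cn^{-1/2}$. The path $\xi$ is affine on each $I_i$, and $\mu$ need only be known to accuracy $1/n$.*

PROOF. Fix $\xi$. Let the values $v(s_i)$ be independent with laws $\pi_i$. Replace $\Lambda|A|$ by $a\cdot A$ in (3.5) and take the expectation. The result is affine and continuous in $\pi=(\pi_i)$ and in $a$, and $\pi$ ranges over a weakly compact convex set.

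Minimizing first over $\pi$ and then maximizing over $a$ gives $q_\alpha(t,\xi,W)$. By the minimax theorem, some $\pi$ therefore satisfies

$$R(t,\xi(1))+\Lambda\int|\mathbb EA|\,d\nu+\mathbb E\int\mu\cdot g\,d\alpha=q_\alpha(t,\xi,W).$$

By (2.3), $\mathbb E|A-\mathbb EA|\le Kn^{-1/2}$ at every $s$. So the infimum of (3.5) is at most $h_\alpha(t,W)+Cn^{-1/2}$.

To compute a near minimizer, make the following changes, each of which alters (3.5) by $O(1/n)$.

- Interpolate $\xi$ at the nodes $i/n$. Round its initial value and increments coordinatewise towards zero on the lattice $(dn^2)^{-1}\mathbb Z^d$. This keeps $\xi$ in $\mathcal X$.
- Take the values of $v$ in the $1/n$-net, and use the approximate $\mu$.
- Replace $\xi(s_i)$ by $\xi(i/n)$, and the Lebesgue integral of $|A|$ by its average over the nodes.
- Round $\varphi(t)$ and each term $n^{-1}f$ in $A$ to the lattice.

What remains is a dynamic programme with $n$ stages. Its state is the pair formed by $\xi(i/n)$ and the running sum $\varphi(t)+n^{-1}\sum_{l\le i}f$. This pair takes polynomially many values. ∎

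## 4. A uniform law of large numbers

We use two standard facts. First, for $0<r\le1$, the set $\mathcal Z$ has an $r$-net in the supremum norm with at most

$$\exp(Cd/r) \tag{4.1}$$

elements. Indeed, record the value of a path to accuracy $r/8$ at $C/r$ equally spaced nodes. There are $(C/r)^{2d}$ choices at the first node and $C^{2d}$ at each later one.

The second fact is the entropy bound obtained by symmetrization and chaining [20, Sections 2.2–2.3]. Let $\mathcal F$ be a class of functions bounded by $\Theta$ and separable in the supremum norm. Suppose that, for every finitely supported probability measure $\gamma$, it can be covered by $e^{\mathcal H(r)}$ balls of radius $r$ in $L_2(\gamma)$. For independent $\zeta_1,\dots,\zeta_N$ and $0\le r_0\le\Theta$,

$$\Big\|\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\big(\phi(\zeta_i)-\mathbb E\phi(\zeta_i)\big)\Big|\Big\|_{L_2(\mathbb P)}\le C\Big(r_0+N^{-1/2}\int_{r_0}^\Theta\sqrt{1+\mathcal H(r)}\,dr\Big). \tag{4.2}$$

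The $\zeta_i$ need not have the same law. The usual bound on the mean implies this $L_2$ version, because the supremum has variance at most $2\Theta^2/N$ by the Efron–Stein inequality.

**THEOREM 4.1.** *Assume A₁ and A₂. Fix a probability measure $\alpha$ and a row profile $X$. Let $\phi_W(t)$ denote either $h_\alpha(t,W)$ or $q_\alpha(t,X(\cdot,t),W)$. If $\beta$ is a sample, then*

$$\mathbb E\sup_{W\in\mathcal W}\Big|\int\phi_W\,d(\beta-\ell)\Big|\le C\varepsilon_n. \tag{4.3}$$

*In particular,*

$$\mathbb E\sup_Y|Q_{\alpha\beta}(X,Y)-Q_{\alpha\ell}(X,Y)|\le C\varepsilon_n. \tag{4.4}$$

PROOF. On the relevant range, $H$ is bounded by $C$ and is $C$-Lipschitz in its last four arguments. For $Z\in\mathcal Z$ put

$$\Phi_W(t,Z):=\int H(s,t,Z(s),W(s,t))\,\alpha(ds).$$

Both choices of $\phi_W$ are bounded by $C$ and satisfy

$$|\phi_W(t)-\phi_{W'}(t)|\le\sup_{Z\in\mathcal Z}|\Phi_W(t,Z)-\Phi_{W'}(t,Z)|. \tag{4.5}$$

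The right side is at most $C\int\|W(s,\cdot)-W'(s,\cdot)\|_\infty\,\alpha(ds)$. Hence the class $\{\phi_W\}$ is separable, and suprema over $W$ may be taken over a fixed countable family of step functions of $s$.

Fix a finitely supported probability measure $\gamma$ and $0<\delta\le1$. We bound the covering number of $\{\phi_W\}$ in $L_2(\gamma)$ at radius $\delta$.

For $l\ge0$, let $\mathcal Z_l$ be a $2^{-l}$-net as in (4.1). Let $W_l(s,\cdot)$ be the first nearest point of $\mathcal Z_l$ to $W(s,\cdot)$. Put

$$H_l(s,t,Z):=H(s,t,Z(s),W_l(s,t)),\qquad H_{-1}:=0,\qquad \Delta_l:=H_l-H_{l-1}.$$

Then $|\Delta_l|\le C2^{-l}$, and $\Delta_l$ is $C$-Lipschitz in $Z$. Choose $l_0$ with $2^{l_0}\le C/\delta$ such that $\int H_{l_0}\,d\alpha$ is uniformly within $\delta/8$ of $\Phi_W$.

For $0\le l\le l_0$, draw

$$N_l:=\big\lceil C_1d\,(l_0+1)^2\,2^{-l}\delta^{-2}\big\rceil$$

independent points $\sigma_{lk}$ from $\alpha$. Use the same points for every $W$, and set

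$$\hat\Phi_W(t,Z):=\sum_{l=0}^{l_0}\frac1{N_l}\sum_{k=1}^{N_l}\Delta_l(\sigma_{lk},t,Z).$$

For fixed $W,t,l$, apply (4.2) to $\{\Delta_l(\cdot,t,Z):Z\in\mathcal Z\}$, with $\Theta=C2^{-l}$, $\mathcal H(r)=Cd/r$ and $r_0=0$. The supremum over $Z$ of the sampling error at level $l$ has $L_2(\mathbb P)$ norm at most

$$C\Big(\frac{d\,2^{-l}}{N_l}\Big)^{1/2}\le\frac{C\delta}{\sqrt{C_1}\,(l_0+1)}.$$

Choose $C_1$ large, sum over $l$, and integrate in $t$. The random number

$$e_W:=\Big\|\sup_Z|\hat\Phi_W(\cdot,Z)-\Phi_W(\cdot,Z)|\Big\|_{L_2(\gamma)}$$

then satisfies $\mathbb Ee_W^2\le\delta^2/16$. Thus $e_W\le\delta/2$ with probability at least $3/4$.

Take any finite family of $W$'s whose functions $\phi_W$ are at mutual distances greater than $\delta$. For some choice of the points $\sigma_{lk}$, at least half of the family has $e_W\le\delta/2$. By (4.5), these members have distinct functions $\hat\Phi_W$.

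On the other hand, $\hat\Phi_W$ is determined by the net points $W_l(\sigma_{lk},\cdot)$ and, for $l\ge1$, $W_{l-1}(\sigma_{lk},\cdot)$. The logarithm of the number of possibilities is at most

$$C\sum_{l=0}^{l_0}d\,2^lN_l\le Cd^2(l_0+1)^3\delta^{-2}+Cd\,2^{l_0}.$$

A maximal separated family is a net. So for $\{\phi_W\}$ we may take

$$\mathcal H(\delta)=Cd^2\delta^{-2}\log^3(2/\delta)\qquad(0<\delta\le1),$$

and $\mathcal H(\delta)=\mathcal H(1)$ for $\delta>1$.

Apply (4.2) once more, to the points of $\beta$, with $r_0=n^{-1/2}$. Since $\mathbb E\beta=\ell$, this gives (4.3). Formula (3.4) then gives (4.4). ∎

## 5. The conditional gradient iterations

Put $\vartheta(z):=\Lambda z/\sqrt{n+|z|^2}$. Both iterations below minimize a linearization of a smoothed penalty and average the minimizers. They are therefore conditional gradient iterations with step $1/k$, in which each new defect is estimated from one new characteristic. Their analysis rests on the following form of Blackwell's approachability argument [4].

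**LEMMA 5.1.** *Let $\hat B_1,\dots,\hat B_n$ be adapted random vectors bounded by $4K$. Let $B_k$ be the conditional mean of $\hat B_k$ given the past, and let $S_k=\sum_{j\le k}\hat B_j$. Then*

$$\Lambda\,\mathbb E\Big|\frac1n\sum_kB_k\Big|\le\frac1n\sum_k\mathbb E\,[\vartheta(S_{k-1})\cdot B_k]+Cn^{-1/2}.$$

PROOF. The function $\Lambda\sqrt{n+|z|^2}$ has gradient $\vartheta$ and Hessian of norm at most $\Lambda n^{-1/2}$. Summing Taylor's inequality gives

$$\Lambda|S_n|\le\sum_k\vartheta(S_{k-1})\cdot\hat B_k+\Lambda(1+8K^2)\sqrt n.$$

Take expectations. By orthogonality of martingale differences, $\mathbb E|S_n-\sum_kB_k|\le4K\sqrt n$, and the lemma follows. ∎

All finite minimizations below use a fixed rule for ties, so their outputs are Borel. Each procedure uses fresh independent randomness.

**Procedure I.** The input is $\alpha=n^{-1}\sum_i\delta_{s_i}$, with $s_i\in I_i$, and a column profile $Y$. Only the columns $s_i$ are used. Set $S_0=0$, and do the following for $k=1,\dots,n$.

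1. Put $b_k=\vartheta(S_{k-1})$, with adjoint variable $\mu_k$.
2. For every $t$, let $(X_k(\cdot,t),u_k(\cdot,t))$ denote the output of Lemma 3.3 for $W_k=(Y,\mu_k)$.
3. Draw $\tau_k$ uniformly from $[0,1]$ and put
$$S_k(s,t):=S_{k-1}(s,t)+\psi(s)-Y(s,t)+\mathbf 1_{\{\tau_k\le t\}}\,g(s,\tau_k,X_k,Y,u_k).$$

Finally draw independent uniform indices $\kappa_j\in\{1,\dots,n\}$. The output is the row profile $X(s,t):=X_{\kappa_j}(s,t)$ for $t\in I_j$.

Item 2 is a definition. While the procedure runs, the row problem is solved only at $t=\tau_k$.

**LEMMA 5.2.** *For every row profile $X^0$ and probability measure $\beta$, the output of Procedure I satisfies*

$$\mathbb E\,Q_{\alpha\ell}(X,Y)\le Q_{\alpha\beta}(X^0,Y)+\sup_{W\in\mathcal W}\Big|\int h_\alpha(\cdot,W)\,d(\beta-\ell)\Big|+Cn^{-1/2},$$

*where the expectation is over the randomness of the procedure.*

PROOF. Denote the sum of the first two terms on the right by $Q^*$. Let $A_k,B_k$ be the defects of $(X_k,Y,u_k)$ for the measures $(\alpha,\ell)$. Put

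$$c_k(t):=R(t,X_k(1,t))+\Lambda\int|A_k|\,\nu(ds),\qquad P_0:=\int P(s,Y(s,1))\,\alpha(ds).$$

Fubini's theorem and Lemma 3.3 give

$$\begin{aligned}
\int c_k\,dt+P_0+\iint b_k\cdot B_k\,\nu(dt)\,\alpha(ds)
&=\int\tilde P_{b_k}\,d\alpha+\int\Big[c_k+\int\mu_k\cdot g\,d\alpha\Big]dt\\
&\le\int\tilde P_{b_k}\,d\alpha+\int h_\alpha(t,W_k)\,dt+Cn^{-1/2}\\
&\le Q^*+Cn^{-1/2}.
\end{aligned}$$

The last step uses $h_\alpha\le q_\alpha$ and (3.4).

The increment $S_k-S_{k-1}$ is bounded by $4K$ and has conditional mean $B_k$. Average over $k$ and apply Lemma 5.1 at each $(s,t)$. With $\bar B=n^{-1}\sum_kB_k$, we obtain

$$\mathbb E\Big[\frac1n\sum_k\int c_k\,dt+P_0+\Lambda\iint|\bar B|\,\nu(dt)\,\alpha(ds)\Big]\le Q^*+Cn^{-1/2}.$$

Define $u=u_{\kappa_j}$ for $t\in I_j$, and condition on $\tau_1,\dots,\tau_n$. The first integral in $F_{\alpha\ell}(X,Y,u)$ has mean $n^{-1}\sum_k\int c_k\,dt$. The defect $B(s,t)$ has mean $\bar B(s,t)$, and its random part is a sum of $n$ independent terms bounded by $K/n$. By (2.3),

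$$\mathbb EF_{\alpha\ell}(X,Y,u)\le Q^*+Cn^{-1/2}.$$

Now apply (3.3). ∎

**Procedure II.** The input is a pair of profiles $X,Y$. Set $T_0=S_0=0$, and do the following for $k=1,\dots,n$.

1. Put $a_k=\vartheta(T_{k-1})$ and $b_k=\vartheta(S_{k-1})$, with adjoint variables $\lambda_k,\mu_k$.
2. At every $(s,t)$, let $u_k(s,t)$ minimize $\lambda_k\cdot f(s,t,X,Y,\cdot)+\mu_k\cdot g(s,t,X,Y,\cdot)$ over the $1/n$-net of $U$. Here $\lambda_k,\mu_k$ are computed to accuracy $1/n$.
3. Draw $\sigma_k,\tau_k$ independently and uniformly from $[0,1]$, and put
$$\begin{aligned}
T_k&:=T_{k-1}+\varphi(t)-X+\mathbf 1_{\{\sigma_k\le s\}}\,f(\sigma_k,t,X,Y,u_k),\\
S_k&:=S_{k-1}+\psi(s)-Y+\mathbf 1_{\{\tau_k\le t\}}\,g(s,\tau_k,X,Y,u_k).
\end{aligned}$$

Finally draw independent uniform indices $\kappa_{ij}\in\{1,\dots,n\}$. The output is the control $u:=u_{\kappa_{ij}}$ on $I_i\times I_j$.

**LEMMA 5.3.** *The output of Procedure II satisfies $\mathbb EJ(u)\le Q_{\ell\ell}(X,Y)+Cn^{-1/2}$.*

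PROOF. Let $A_k,B_k$ be the defects of $(X,Y,u_k)$ for $(\ell,\ell)$, and put

$$J_0:=\int R(t,X(1,t))\,dt+\int P(s,Y(s,1))\,ds.$$

The control $u_k$ attains the minimum in $H$ to within $C/n$. By (3.2),

$$J_0+\iint a_k\cdot A_k\,\nu(ds)\,dt+\iint b_k\cdot B_k\,\nu(dt)\,ds\le Q_{\ell\ell}(X,Y)+C/n.$$

The increments of $T_k$ and $S_k$ have conditional means $A_k$ and $B_k$. Let $\bar A,\bar B$ be the averages of these over $k$. Lemma 5.1 gives

$$J_0+\Lambda\,\mathbb E\Big[\iint|\bar A|\,\nu(ds)\,dt+\iint|\bar B|\,\nu(dt)\,ds\Big]\le Q_{\ell\ell}(X,Y)+Cn^{-1/2}.$$

Given all $\sigma_k,\tau_k$, the defects of $(X,Y,u)$ have means $\bar A,\bar B$. By (2.3), their mean deviations are at most $Kn^{-1/2}$ at each point. Lemma 3.1(a) completes the proof. ∎

## 6. The algorithm

**STEP 1.** Draw independent samples $\alpha=(s_i)$ and $\beta=(t_j)$. Find the grid control $u^0$ of Lemma 3.2 and its states (2.4). Report $J_n(u^0)$ as the estimate of $V$.

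**STEP 2.** Define profiles $X^0,Y^0$ on the sampled lines by linear interpolation of $X^0(i/n,t_j)=x_{ij}$ and $Y^0(s_i,j/n)=y_{ij}$. Set them equal to zero on all other lines.

**STEP 3.** Apply Procedure I to $(\alpha,Y^0)$, obtaining a row profile $X$.

**STEP 4.** Draw a new sample $\beta'=(t'_j)$. Apply the transposed Procedure I to $(\beta',X)$, obtaining a column profile $Y$.

**STEP 5.** Apply Procedure II to $(X,Y)$, obtaining the control $u$.

**THEOREM 6.1.** *Assume A₁ and A₂. There is a constant $C$, depending only on $K$, such that for all $n\ge2$*

$$\mathbb E|V_n-V|\le C\,d\,\frac{(\log n)^{5/2}}{\sqrt n},\qquad 0\le\mathbb EJ(u)-V\le C\,d\,\frac{(\log n)^{5/2}}{\sqrt n}. \tag{6.1}$$

*The reported estimate is within $C/n$ of $V_n$. The algorithm inspects at most $7n^2$ points and uses at most $\exp(C'n\log n)$ operations, where $C'=C'(K,d,m)$. All steps after the first take polynomially many operations. Afterwards, any value $u(s,t)$ can be computed in polynomially many operations by inspecting at most $4n+1$ further points.*

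PROOF. On the sampled lines, the defects of $(X^0,Y^0,u^0)$ for $(\alpha,\beta)$ are $O(1/n)$. By (3.3) and Lemma 3.2,

$$Q_{\alpha\beta}(X^0,Y^0)\le V_n+C/n.$$

We now change one measure at a time.

Since $\beta$ is independent of $\alpha$, Lemma 5.2 and (4.3) give

$$\mathbb EQ_{\alpha\ell}(X,Y^0)\le\mathbb EQ_{\alpha\beta}(X^0,Y^0)+C\varepsilon_n.$$

Since $\beta'$ is independent of $(\alpha,X)$, (4.4) gives

$$\mathbb EQ_{\alpha\beta'}(X,Y^0)\le\mathbb EQ_{\alpha\ell}(X,Y^0)+C\varepsilon_n.$$

Next use the transposed Lemma 5.2, with comparison profile $Y^0$ and comparison measure $\alpha$. Its supremum term depends only on the independent samples $\alpha$ and $\beta'$, and not on $X$. The transposed (4.3) therefore gives

$$\mathbb EQ_{\ell\beta'}(X,Y)\le\mathbb EQ_{\alpha\beta'}(X,Y^0)+C\varepsilon_n.$$

The profile $Y$ depends on $\beta'$, but $X$ does not, and (4.4) is uniform in $Y$. Hence

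$$\mathbb EQ_{\ell\ell}(X,Y)\le\mathbb EQ_{\ell\beta'}(X,Y)+C\varepsilon_n.$$

Combining these inequalities with Lemma 5.3 yields

$$V\le\mathbb EJ(u)\le\mathbb EV_n+C\varepsilon_n.$$

Both estimates in (6.1) now follow from Lemma 3.2 and the identity

$$|V_n-V|=2(V_n-V)_++(V-V_n).$$

It remains to count. Step 1 inspects $n^2$ points. Step 3 inspects the $n^2$ points $(s_i,\tau_k)$ and stores the functions $S_k(s_i,\cdot)$. After that, any path $X(\cdot,t)$ is found from one row problem, at the cost of $n$ points.

Step 4 needs the $n$ paths $X(\cdot,t'_j)$ and $n$ column problems, hence $2n^2$ points. After that, any path $Y(s,\cdot)$ costs $n$ points.

In Step 5, first compute the paths $X(\cdot,\tau_k)$ and $Y(\sigma_k,\cdot)$, using $2n^2$ points. The function $T_k(\cdot,t)$ is determined by

$$T_{k-1}(\cdot,t),\quad S_{k-1}(\sigma_k,\cdot),\quad X(\cdot,t),\quad Y(\sigma_k,\cdot)$$

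and the data at $(\sigma_k,t)$. The transposed statement holds for $S_k(s,\cdot)$. By induction on $k$, we can therefore compute and store all $S_{k-1}(\sigma_k,\cdot)$ and $T_{k-1}(\cdot,\tau_k)$ from the $n^2$ points $(\sigma_k,\tau_l)$. The total is $7n^2$.

To evaluate $u(s,t)$, compute $X(\cdot,t)$ and $Y(s,\cdot)$, run the two recursions along row $t$ and column $s$, and minimize at $(s,t)$. This inspects at most $4n+1$ points.

All the functions of one variable used here are piecewise affine, with $O(n)$ pieces and slopes $O(n)$. Their adjoint variables can thus be found to accuracy $1/n$ by quadrature in polynomially many operations. Lemmas 3.2 and 3.3 account for the remaining work. ∎

For fixed $K,d,m$, accuracy $\varepsilon$ is reached with $n$ of order $\varepsilon^{-2}\log^5(1/\varepsilon)$. The algorithm then inspects $O(\varepsilon^{-4}\log^{10}(1/\varepsilon))$ points and uses $\exp(O(\varepsilon^{-2}\log^6(1/\varepsilon)))$ operations.

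## 7. Lower bounds

Let $M$ be an $N_1\times N_2$ matrix with entries in $[-1,1]$. Divide $[\frac12,1]^2$ into $N_1\times N_2$ equal cells. Let $\omega(s,t)$ equal $M_{ij}$ on cell $(i,j)$, and zero on the rest of $G$. Choose a smooth $\chi$ with bounded derivatives such that $|\chi|\le2$, $|\chi'|\le1$, and $\chi(z)=z$ on $[-1,1]$.

Take $d=2$, $U=[-1,1]$, zero boundary values, $P=0$, $R=x_2$, and

$$\begin{aligned}
\partial_sx_1&=2u\,\mathbf 1_{\{s<1/2\}},&\qquad \partial_sx_2&=-4\omega(s,t)\chi(x_1)\chi(y_1),\\
\partial_ty_1&=2u\,\mathbf 1_{\{t<1/2\}},&\partial_ty_2&=0.
\end{aligned} \tag{7.1}$$

This problem satisfies A₁ and A₂ with $K=20$, and also the hypotheses of [11].

On $[\frac12,1]^2$, the state $x_1$ is an arbitrary Borel function of $t$ with values in $[-1,1]$. Likewise $y_1$ is an arbitrary such function of $s$. They are governed by disjoint parts of the control, so

$$V=-\|M\|,\qquad\|M\|:=\max_{\xi_i,\eta_j=\pm1}\frac1{N_1N_2}\sum_{i,j}\xi_iM_{ij}\eta_j. \tag{7.2}$$

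The cost is a quadratic form in $u$. For $M=(1)$, the control $u=0$ is therefore stationary and the algorithm of [11] stops there. Its cost is $0$, whereas $V=-1$.

We say that an algorithm *has accuracy $\varepsilon$* if, for every problem (7.1), its output is within $\varepsilon$ of $V$ with probability at least $2/3$.

**THEOREM 7.1.** *There is an absolute constant $C$ such that, for small $\varepsilon$, every randomized algorithm of accuracy $\varepsilon$ inspects at least*

$$\varepsilon^{-4}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big)$$

*points in the worst case, even if it chooses them adaptively.*

PROOF. An inspection reveals at most one entry of $M$. Suppose that at most $q\ge1$ entries are read, and take $N_1=N_2=N$.

For $\kappa\in[-1,1]^{N\times N}$, define a law $\mathbb P_\kappa$ on sign matrices as follows. Draw independent uniform sign vectors $\xi,\eta$ and put $\theta_{ij}=\xi_i\eta_j$. Then draw the entries $M_e$ independently with means $\kappa_e\theta_e$.

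As $N\to\infty$, we have $\|M\|\to0$ in probability under $\mathbb P_0$, by Hoeffding's inequality and a union bound. For $\kappa\equiv4\varepsilon$, we have $\|M\|>3\varepsilon$ with probability tending to one. So for large $N$, the probabilities of an output below $-2\varepsilon$ under these two laws differ by at least $0.3$. Fix the internal randomness so that this remains true.

Let $\mathcal S=\mathcal S(M)$ be the set of entries read. The likelihood ratio of the observations under $\mathbb P_\kappa$, relative to $\mathbb P_0$, is

$$L_\kappa=\mathbb E_\theta\prod_{e\in\mathcal S}(1+\kappa_e\theta_eM_e),\qquad\mathbb E_0L_\kappa=1.$$

For $\delta\le1$ put

$$\Gamma(\delta):=\sup\{\log\mathbb E_0L_\kappa^2:\ |\kappa_e|\le\delta\text{ for all }e\}.$$

Total variation is at most $\frac12(\mathbb E_0L_\kappa^2-1)^{1/2}$, so

$$\Gamma(4\varepsilon)\ge\log1.36. \tag{7.3}$$

Jensen's inequality and successive conditioning give $\Gamma(\delta)\le q\delta^2\le q$. We claim also that

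$$\Gamma(\delta)\le2\delta^2\sqrt q\,\big(1+\Gamma(2\delta)\big)\qquad\text{if }\delta^2\sqrt q\le\tfrac14. \tag{7.4}$$

Write two independent copies of $\theta$ as $\theta$ and the entrywise product $\theta\theta'$, where $\theta'$ is another independent copy. Multiplying the corresponding factors gives $L_\kappa^2=\mathbb E_{\theta'}[wL_{\kappa'}]$, with

$$w=\prod_{e\in\mathcal S}(1+\kappa_e^2\theta'_e),\qquad\kappa'_e=\frac{\kappa_e(1+\theta'_e)}{1+\kappa_e^2\theta'_e},\qquad|\kappa'_e|\le2\delta.$$

Set $p=1/(2\delta^2\sqrt q)\ge2$. For fixed $M$, we have $w^p\le\exp(\xi'^{\mathsf T}D\eta')$, where $D_e=p\kappa_e^2\mathbf 1_{\{e\in\mathcal S\}}$. The Frobenius norm of $D$ is at most $1/2$. Comparing each sign vector with a Gaussian vector, by $\cosh z\le e^{z^2/2}$, gives

$$\mathbb E_{\theta'}w^p\le\det(I-DD^{\mathsf T})^{-1/2}\le(3/4)^{-1/2}<e.$$

Let $p'=p/(p-1)\le2$, and let $\mathbb E$ refer to $\theta'$ and $\mathbb P_0$ together. Jensen's inequality for the probability density $L_{\kappa'}$ gives

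$$\mathbb EL_{\kappa'}^{p'}\le(\mathbb EL_{\kappa'}^2)^{p'-1}.$$

By Hölder's inequality,

$$\mathbb E_0L_\kappa^2\le(\mathbb Ew^p)^{1/p}(\mathbb EL_{\kappa'}^2)^{1/p}\le\exp\frac{1+\Gamma(2\delta)}p.$$

This proves (7.4).

Now take $\delta=4\varepsilon$ and $r=\lceil2\sqrt{\log_2(1/\delta)}\rceil$, and suppose that $q\le16^{-r-1}\delta^{-4}$. Then (7.4) applies at $2^j\delta$ for $j=0,\dots,r$, with coefficient at most $4^{j-r}/2$. Iterating gives

$$\Gamma(\delta)\le4^{-r}+2^{-r(r+1)}q\le2\cdot4^{-r}.$$

For small $\varepsilon$ this contradicts (7.3). Hence $q>16^{-r-1}\delta^{-4}$, which is the required bound. ∎

The *randomized exponential time hypothesis* asserts that no randomized algorithm with bounded error decides the satisfiability of 3-CNF formulas with $L$ clauses in time $2^{o(L)}$ (see [8]).

We use the following consequence of Dinur's quasilinear PCP theorem [6] and the local reductions of [14]. There are constants $D_0$ and $\gamma_0>0$ such that a formula with $L$ clauses can be converted in polynomial time into an integer $c$ and a graph with these properties:

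- it has $N\le L(\log L)^{O(1)}$ vertices, all of degree between $1$ and $D_0$;
- its maximum cut $c^*$ is at least $c$ if the formula is satisfiable, and at most $(1-\gamma_0)c$ otherwise.

Hardness of the norm (7.2) by reduction from the maximum cut is known [2]. Here we need a reduction with additive gap of order $N^{-1/2}$.

**THEOREM 7.2.** *Assume the randomized exponential time hypothesis, and let $0<\gamma<2$. No randomized Turing machine, given $\varepsilon$ and a rational matrix $M$, attains accuracy $\varepsilon$ in time $\exp(O(\varepsilon^{-2+\gamma}))$ times a polynomial in the input length.*

PROOF. Take the graph above. Since $c^*\ge N/4$, we may assume that $c\ge N/4$. The values of $\sqrt{c^*}$ in the two cases are then separated by at least $\gamma_0\sqrt N/4$.

Let $\mathcal B$ be the signed edge–vertex incidence matrix. Let $\Sigma$ be a matrix of independent uniform signs, with $N_1$ rows and one column for each edge. The entries of $M:=\Sigma\mathcal B/D_0$ lie in $[-1,1]$, and

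$$D_0N\|M\|=\max_{\eta\in\{\pm1\}^N}\frac1{N_1}\sum_i|(\Sigma\mathcal B\eta)_i|.$$

If $\eta$ cuts $j$ edges, then $(\Sigma\mathcal B\eta)_i$ is twice a sum of $j$ independent signs. Its absolute value has mean $\sqrt{8j/\pi}+O(1)$.

Changing one entry of $\Sigma$ changes the average over $i$ by at most $4/N_1$. By the bounded differences inequality, this average deviates from its mean by more than $\rho\sqrt N$ with probability at most $2\exp(-\rho^2N_1/(4D_0))$.

Take $\rho=\gamma_0/100$, and let $N_1$ be a large constant multiple of $N$. A union bound over $\eta$ shows that, with probability at least $0.99$,

$$\Big|D_0N\|M\|-\sqrt{8c^*/\pi}\Big|\le\rho\sqrt N+O(1).$$

By (7.2), for large $N$ an estimate of $V$ to accuracy $\varepsilon=\rho/(D_0\sqrt N)$ decides satisfiability with bounded error. The supposed running time would be $\exp(O(N^{1-\gamma/2}))=2^{o(L)}$, a contradiction. ∎

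Step 1 of our algorithm needs the values of the data only to $O(\log n)$ digits. Its running time, which Theorem 7.2 matches in the exponent, therefore does not rely on exact real arithmetic.

REMARK. The lower bounds also restrict the computation of controls. In (7.1),

$$J(u)=-\mathbb E\,[\omega(s,t)\,u(s',t)\,u(s,t')],$$

where $s,t$ are uniform on $[\frac12,1]$, $s',t'$ are uniform on $[0,\frac12)$, and all four are independent. Thus $O(\varepsilon^{-2})$ evaluations of $u$ and $\omega$ estimate $J(u)$ to within $\varepsilon$.

Suppose that a method produces a control with $\mathbb EJ(u)\le V+\varepsilon$, inspecting $q$ points in preparation and $q'\ge1$ points for each value of $u$. By Markov's inequality and Theorem 7.1,

$$q+\varepsilon^{-2}q'\ge\varepsilon^{-4+o(1)}.$$

Theorem 6.1 achieves $q=\varepsilon^{-4+o(1)}$ and $q'=\varepsilon^{-2+o(1)}$, so these two exponents cannot both be lowered.
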